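# Characterization of Higher Order Total Variation Functionals with a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether denoising with the total variation of order $k$ keeps the result within the range of the data, and how this depends on the norm that measures the $k$-th derivative. On $\mathbb R^n$ and on the torus, with an $L^p$ similarity term, $1<p<\infty$, the range is always preserved if and only if $k=1$, or $k=2$ and the norm is linear on the positive semidefinite matrices. So the nuclear norm of the Hessian gives a maximum principle in every dimension, and the Euclidean norm only in dimension one. For $p=2$ and $n\le k$, every norm gives a uniform $L^\infty$ bound. In high dimensions boundedness itself can fail. For $p=2$, $k\ge3$ and $n\ge3k$ we construct a rotation invariant norm and smooth periodic data whose minimizer has a pole. For large $n$ this norm can be taken arbitrarily close to the Euclidean one.

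*Key words and phrases.* Maximum principle, bounded Hessian, Schatten norm, Kato's inequality, singular minimizers.

## 1. Introduction

We study the minimizers $u_\alpha$ of

$$\mathcal F(u):=\frac1p\int_\Omega|u-u^\delta|^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\int_\Omega N(D^ku),\qquad \alpha>0,$$

where

1. $u^\delta$ are the data and $1\le p<\infty$, and
2. $N$ is a norm on the symmetric tensors of order $k$.

Pöschl & Scherzer [PoeSch06] characterized these minimizers by duality when $N$ is the Euclidean norm. For $n=1$ and $k=p=2$ they found that $u_\alpha$ bends where a second primitive of the residual touches the boundary of a tube. At such a point the primitive has an extremum, so the residual has a sign. For continuous data, a concave corner of $u_\alpha$ therefore lies below the data, and a convex corner lies above them. This suggests a maximum principle, although the optimality condition has order four.

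We ask whether this is an accident of one dimension. *For which $k$, $n$ and $N$ does $u_\alpha$ stay within the range of the data? If it does not, is it at least bounded?* We obtain the following answers.

- Let $\Omega$ be $\mathbb R^n$ or the torus and $1<p<\infty$. The maximum principle holds if and only if $k=1$, or $k=2$ and $N$ is linear on the positive semidefinite matrices. The condition is also sufficient for $p=1$ (Theorem 3.1).
- On the same domains, for $p=2$ and $n\le k$, every norm satisfies $\|u_\alpha\|_\infty\le C\|u^\delta\|_\infty$ uniformly in $\alpha$ (Theorem 4.1).
- On the torus, for $p=2$, $k\ge3$ and $n\ge3k$, there is a rotation invariant norm for which smooth data can have an unbounded minimizer (Theorem 4.3). With continuous data this also happens for a norm used in imaging, when $k=4$ and $n\ge43$ (Example 5.4).

We do not decide whether the Euclidean norm itself preserves boundedness when $n>k\ge2$.

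For $k=1$, the case introduced in [RudOshFat92], the maximum principle is the familiar consequence of truncation. Savaré [Sav96] showed that truncation maps functions of bounded Hessian boundedly into themselves; see also [SavTom98]. A maximum principle needs this bound with constant one. For $\int|\Delta u|$, and hence for $n=1$, the constant one follows from Kato's inequality [Kat72, BrePon04]. Our sufficiency proof adapts that argument to the full Hessian. The step from the maximum principle back to truncation is an $L^p$ version of an invariance criterion of Brezis [Bre73].

The nuclear norm was proposed as a regularizer in [LefWarUns13] and analyzed in [AmbBreCon23]. Averages of directional derivatives were proposed in [HuJac12]. We know of no earlier maximum principle for either in dimension $n\ge2$. Boundedness matters in the theory of higher order regularization, for instance as a hypothesis in the study of jump sets [Val17].

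Unbounded solutions of elliptic problems go back to De Giorgi [DeG68] and Maz'ya [Maz68]. We take from Šverák & Yan [SveYan02] the idea of fitting an invariant integrand to a homogeneous function. Their examples are vector valued, have quadratic growth and are driven by boundary values. Ours are scalar, have linear growth, and have data that vanish near the pole.

Section 2 collects the tools from duality. Section 3 treats the maximum principle and Section 4 boundedness. Section 5 contains examples, and Appendix A lists the formulas on spherical harmonics that we use.

**Prerequisites for this paper:** Unless stated otherwise, $\Omega$ is $\mathbb R^n$ or $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The space $\mathrm{Sym}^k$ of symmetric $k$-tensors carries the Euclidean product $A\cdot B$ and norm $|A|$. We identify $B\in\mathrm{Sym}^k$ with the form $B(\theta)=B\cdot\theta^{\otimes k}$. The dual norm of $N$ is $N^*$. We write $d\theta$ for the uniform probability measure on the unit sphere $S\subset\mathbb R^n$, and $u\wedge c=\min\{u,c\}$.

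## 2. Tensor Norms and Duality

**Definition 2.1.** For $u\in L^1_{\rm loc}(\Omega)$ let

$$\mathcal R(u):=\sup\Big\{(-1)^k\int_\Omega u\,\nabla^k\!\cdot\phi:\ \phi\in C_c^\infty(\Omega;\mathrm{Sym}^k),\ N^*(\phi)\le1\Big\}.$$

We use the following standard facts; see [BreHol20]. The seminorm $\mathcal R$ is lower semicontinuous in $L^1_{\rm loc}$, and mollification does not increase it. If $\mathcal R(u)<\infty$, then $\nabla^{k-1}u\in BV_{\rm loc}$ and $\mathcal R(u)$ is the total mass of the measure $N(D^ku)$.

For $p>1$ the minimizer exists and is unique. It is characterized by

$$\int_\Omega|u^\delta-u_\alpha|^{p-2}(u^\delta-u_\alpha)(v-u_\alpha)\le\alpha\big(\mathcal R(v)-\mathcal R(u_\alpha)\big),\qquad v\in L^p(\Omega).\tag{2.1}$$

The next lemma is a form of the extremality relation used in [PoeSch06].

**Lemma 2.2.** *Let $\Omega=\mathbb T^n$, $p=2$ and $u\in W^{k,1}\cap L^2$. Suppose that a tensor field $z$ satisfies*

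$$N^*(z)\le1,\qquad z\cdot\nabla^ku=N(\nabla^ku)\ \text{ a.e.},\qquad \xi:=(-1)^k\nabla^k\!\cdot z\in L^2.$$

*Then $u$ is the minimizer for the data $u^\delta=u+\alpha\xi$.*

*Proof.* The mollified fields $z_\varepsilon$ are admissible in Definition 2.1, and $\xi_\varepsilon\to\xi$ in $L^2$. Hence $\int\xi v\le\mathcal R(v)$ for all $v\in L^2$. By dominated convergence, $\int\xi u=\lim\int z_\varepsilon\cdot\nabla^ku=\mathcal R(u)$. This gives (2.1). □

We will take $z=\nabla N(\nabla^ku)$. For this, $\nabla^ku$ has to avoid the set where $N$ is not smooth.

**Lemma 2.3.** *Let $\Sigma\subset\mathrm{Sym}^k$ be closed and semialgebraic, of codimension greater than $n$. Let $u_0\in C^\infty(\mathbb T^n\setminus\{0\})$ satisfy $\nabla^ku_0(x)\notin\Sigma$ for $0<|x|\le2r$, where $r<1/4$. Then there are $v\in C^\infty(\mathbb T^n)$, arbitrarily small in $C^k$ and vanishing on $B_r$, such that $\nabla^k(u_0+v)\notin\Sigma$ on $\mathbb T^n\setminus\{0\}$.*

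*Proof.* By compactness, there is a finite dimensional space $\mathcal V$ of smooth functions vanishing on $B_r$ whose $k$-th derivatives span $\mathrm{Sym}^k$ at every point of a neighborhood $U$ of $\mathbb T^n\setminus B_{2r}$. The map $(x,v)\mapsto\nabla^k(u_0+v)(x)$ is a submersion on $U\times\mathcal V$. So the preimage of $\Sigma$ is a finite union of manifolds of dimension less than $\dim\mathcal V$, and its projection to $\mathcal V$ is a null set. Choose $v$ outside this null set, so small that the condition persists on $r\le|x|\le2r$. □

For $n,k\ge2$ the lemma applies to $\Sigma=\{0\}$, because $\dim\mathrm{Sym}^k>n$.

**Definition 2.4.** A norm $N$ on $\mathrm{Sym}^2$ is *cone-linear* if there is $Q\in\mathrm{Sym}^2$ such that $N(A)=Q\cdot A$ for all positive semidefinite $A$.

**Lemma 2.5.** *The norm $N$ is cone-linear if and only if*

$$n\int_SN(\theta\otimes\theta)\,d\theta\le N(I).\tag{2.2}$$

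*In that case $|Q\cdot A|\le N(A)$ for all $A\in\mathrm{Sym}^2$.*

*Proof.* Note that $n\int_S\theta\otimes\theta\,d\theta=I$. So a cone-linear norm satisfies (2.2) with equality. Moreover $Q$ is its gradient at $I$, whence $N^*(Q)\le1$.

Conversely, assume (2.2), and choose $Q$ with $N^*(Q)\le1$ and $Q\cdot I=N(I)$. The continuous function $N(\theta\otimes\theta)-Q(\theta)$ is nonnegative and has nonpositive mean, so it vanishes. If $A=\sum\lambda_i\theta_i\otimes\theta_i$ with $\lambda_i\ge0$, then

$$Q\cdot A\le N(A)\le\sum\lambda_iQ(\theta_i)=Q\cdot A.\qquad\square$$

## 3. Characterization of Functionals with a Maximum Principle

**Theorem 3.1.** *Let $\Omega$ be $\mathbb R^n$ or $\mathbb T^n$, and let $1<p<\infty$. The following are equivalent.*

**(a)** *For all $\alpha>0$ and $u^\delta\in L^p\cap L^\infty$,*
$$\operatorname{ess\,inf}u^\delta\le u_\alpha\le\operatorname{ess\,sup}u^\delta\quad\text{a.e.}$$

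**(a′)** *The same holds for all $\alpha>0$ and $u^\delta\in C_c^\infty(\Omega)$.*

**(b)** *$\mathcal R(u\wedge c)\le\mathcal R(u)$ for all $u\in L^p$ and $c>0$.*

**(c)** *Either $k=1$, or $k=2$ and $N$ is cone-linear.*

*For $p=1$, condition (c) implies (a) for every minimizer.*

*Proof.* We allow $p=1$ in the first two steps.

*(c) implies (b).* Let $\psi$ be smooth, concave and nondecreasing, with $\psi(t)=t$ for $t\le c$. Then $0\le\psi'\le1$. Suppose first that $u$ is smooth, $\mathcal R(u)<\infty$, and $\psi(u)-u$ has compact support. We claim that $\mathcal R(\psi(u))\le\mathcal R(u)$.

For $k=1$ this is the chain rule. For $k=2$ put

$$N_+(A):=N(A)+Q\cdot A.$$

This function is sublinear, is nonnegative by Lemma 2.5, and vanishes on negative semidefinite matrices. We have

$$\nabla^2\psi(u)=\psi'(u)\nabla^2u+\psi''(u)\,\nabla u\otimes\nabla u,$$

and the last term is negative semidefinite. Therefore $N_+(\nabla^2\psi(u))\le\psi'(u)N_+(\nabla^2u)$. Since $\int Q\cdot\nabla^2(\psi(u)-u)=0$, it follows that

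$$\mathcal R(\psi(u))-\mathcal R(u)=\int\big(N_+(\nabla^2\psi(u))-N_+(\nabla^2u)\big)\le-\int(1-\psi'(u))\,N_+(\nabla^2u)\le0.\tag{3.1}$$

Now let $u\in L^p$ with $\mathcal R(u)<\infty$. On $\mathbb R^n$ its mollification $u_\varepsilon$ tends to zero at infinity, so the support condition holds because $c>0$. On the torus it is automatic. Choose $\psi=\psi_\varepsilon\le c+\varepsilon$. Then $\psi_\varepsilon(u_\varepsilon)\to u\wedge c$ in $L^1_{\rm loc}$, and lower semicontinuity gives (b).

*(b) implies (a).* We may assume $\operatorname{ess\,sup}u^\delta\ge0$. This is automatic on $\mathbb R^n$, and on the torus we can add a constant. Let $c>\operatorname{ess\,sup}u^\delta$. If $\{u_\alpha>c\}$ had positive measure, then $u_\alpha\wedge c$ would have a strictly smaller similarity term and no larger $\mathcal R$. Hence $u_\alpha\le c$. The lower bound follows by changing signs.

*(a) implies (a′).* This is trivial.

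*(a′) implies (c).* Choose $u\in C_c^\infty(\Omega)$ with $u=1-|x|^2/2$ near $0$ and $u<1$ away from $0$. For $c<1$ close to $1$, the set $\{u>c\}$ is a small ball $B_r$. We use the data $u^\delta=u\wedge c$.

By (a′), the minimizers for the mollified data are at most $c$. They are bounded in $L^p$. By lower semicontinuity and uniqueness, they converge weakly to $u_\alpha$. Thus $u_\alpha\le c$.

Insert $v=u$ into (2.1) and write

$$u-u_\alpha=(u-c)_++(u^\delta-u_\alpha).$$

On $\{u>c\}$ we have $u^\delta=c\ge u_\alpha$. So the left side of (2.1) is nonnegative, and $\mathcal R(u_\alpha)\le\mathcal R(u)$. Comparison with smooth approximations of $u^\delta$ shows that $u_\alpha\to u^\delta$ in $L^p$ as $\alpha\to0$. Hence

$$\mathcal R(u\wedge c)\le\mathcal R(u)<\infty.$$

The gradient of $u\wedge c$ jumps across $\partial B_r$, so its Hessian is not a locally integrable function. This excludes $k\ge3$. For $k=2$ the singular part of the Hessian is $-r\,\theta\otimes\theta\,\mathcal H^{n-1}|_{\partial B_r}$, with $\theta=x/r$. Therefore

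$$0\ge\mathcal R(u\wedge c)-\mathcal R(u)=|B_r|\Big(n\int_SN(\theta\otimes\theta)\,d\theta-N(I)\Big).$$

By Lemma 2.5, $N$ is cone-linear. □

**Corollary 3.2.** *Assume (c) and $p=2$. Then $\|u_\alpha\|_q\le\|u^\delta\|_q$ for $2\le q\le\infty$.*

*Proof.* For $c>0$, inequality (2.1) with $v=u_\alpha\wedge c$ gives $\int(u_\alpha-u^\delta)(u_\alpha-c)_+\le0$. By the Cauchy–Schwarz inequality,

$$\|(u_\alpha-c)_+\|_2^2\le\|(u^\delta-c)_+\|_2^2.$$

For $2<q<\infty$, integrate against $c^{q-3}\,dc$. For $q=2$, let $c\to0$. Treat the negative parts in the same way. The case $q=\infty$ is (a). □

On a bounded domain with the natural boundary conditions, any overshoot has to reach the boundary.

**Corollary 3.3.** *Let $\Omega\subset\mathbb R^n$ be a bounded domain, $k=2$, $1\le p<\infty$, and let $N$ be cone-linear. Let $u_\alpha$ be a minimizer and $\ell$ an affine function. If $u^\delta\le\ell$ in $\Omega$ and $u_\alpha\le\ell$ outside a compact set $K\subset\Omega$, then $u_\alpha\le\ell$ in $\Omega$.*

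*Proof.* Subtracting $\ell$, we may assume $\ell=0$. Choose an open set $U$ with $K\subset U\Subset\Omega$ and $|D^2u_\alpha|(\partial U)=0$. Apply (3.1) on $U$, with $c=0$, to the mollifications of $u_\alpha$. In the limit,

$$\int_UN(D^2(u_\alpha\wedge0))\le\int_UN(D^2u_\alpha).$$

The two measures agree outside $K$, so $\mathcal R(u_\alpha\wedge0)\le\mathcal R(u_\alpha)$. Conclude as in the step from (b) to (a). □

## 4. Bounded and Unbounded Minimizers

Throughout this section $p=2$. In low dimensions, a local energy estimate limits the overshoot.

**Theorem 4.1.** *Let $\Omega$ be $\mathbb R^n$ or $\mathbb T^n$, with $n\le k$. There is $C=C(n,k,N)$ such that $\|u_\alpha\|_\infty\le C\|u^\delta\|_\infty$ for all $\alpha>0$ and $u^\delta\in L^2\cap L^\infty$.*

*Proof.* By rescaling values and space we may assume $\|u^\delta\|_\infty=\alpha=1$. The torus then has arbitrary side length, and we regard functions on it as periodic functions on $\mathbb R^n$. Write $u=u_\alpha$.

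Let $\eta(x)=\exp(-\sqrt{1+|x-x_0|^2})$, so that $|\nabla^j\eta|\le C\eta$ for $j\le k$. Let $\bar\eta$ be its periodization, or $\eta$ itself if $\Omega=\mathbb R^n$. Compare $u$ with $(1-t\bar\eta)u$, use the Leibniz rule, and let $t\downarrow0$. With integrals over $\mathbb R^n$, this gives

$$\int\eta u^2+\int\eta\,N(D^ku)\le C\sum_{j<k}\int\eta\,|\nabla^ju|.$$

On each unit cube $W$ we have the interpolation inequality

$$\|\nabla^ju\|_{L^1(W)}\le\varepsilon|D^ku|(W)+C_\varepsilon\|u\|_{L^1(W)},\qquad j<k,$$

and $\eta$ is comparable to a constant there. So all the integrals are finite, and absorption yields

$$\int\eta u^2+\int\eta\,|D^ku|\le C\int\eta|u|\le\frac12\int\eta u^2+C.$$

For $n\le k$ the Sobolev embedding gives $\|u\|_{L^\infty(W)}\le C\big(|D^ku|(W)+\|u\|_{L^1(W)}\big)$. Apply it to the cube centered at the arbitrary point $x_0$. □

In high dimensions, a single sign condition produces a pole. For $e\in S$ put

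$$A(e):=\big(\nabla^k|x|^{-k}\big)(e),\qquad \Gamma(e):=\big(\nabla^k|x|^{k-n}\big)(e).$$

**Lemma 4.2.** *Let $\Omega=\mathbb T^n$ and $n>2k$. Let $N$ be $O(n)$-invariant and of class $C^{k+1}$ outside a closed semialgebraic cone $\Sigma$ of codimension greater than $n$. Assume that $A(e)\notin\Sigma$ and*

$$\sigma:=\nabla N(A(e))\cdot\Gamma(e)<0.\tag{4.1}$$

*Then for every $\alpha>0$ there are continuous data $u^\delta$ such that*

$$u^\delta=0\quad\text{and}\quad u_\alpha=\alpha|\sigma|\,|x|^{-k}\qquad\text{near }0.$$

*If $N$ is $C^\infty$ outside $\Sigma$, then $u^\delta\in C^\infty(\mathbb T^n)$.*

*Proof.* By invariance, $\sigma$ does not depend on $e$. Lemma 2.3 provides $u\in C^\infty(\mathbb T^n\setminus\{0\})$ that equals $\alpha|\sigma||x|^{-k}$ near $0$ and satisfies $\nabla^ku\notin\Sigma$. Since $n>2k$, we have $u\in W^{k,1}\cap L^2$.

Put $z=\nabla N(\nabla^ku)$. This field is $C^k$ away from $0$. Near $0$ it equals

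$$z_0(x):=\nabla N(A(x/|x|)),$$

which is equivariant and homogeneous of degree zero. Thus $z\in W^{k,1}$, and $(-1)^k\nabla^k\!\cdot z_0=\sigma'|x|^{-k}$ for a constant $\sigma'$.

To identify $\sigma'$, let $\chi\in C_c^\infty(\mathbb R)$. By homogeneity and invariance,

$$z_0\cdot\nabla^k\big(\chi(\log|x|)\,|x|^{k-n}\big)=|x|^{-n}\sum_{i=0}^kb_i\,\chi^{(i)}(\log|x|)$$

with constants $b_i$, where $b_0=\sigma$. Integration over $\mathbb R^n$ gives $\sigma'\int\chi=\sigma\int\chi$. Hence $\sigma'=\sigma$.

So $\xi=(-1)^k\nabla^k\!\cdot z$ belongs to $L^2$, and $u^\delta:=u+\alpha\xi$ vanishes near $0$. Away from $0$ it has the stated regularity. Lemma 2.2 finishes the proof. □

**Theorem 4.3.** *Let $k\ge3$ and $n\ge3k$. There is an $O(n)$-invariant norm $N$ on $\mathrm{Sym}^k$, real analytic away from $0$, with the following property. For every $\alpha>0$ there are data $u^\delta\in C^\infty(\mathbb T^n)$, vanishing near $0$, whose minimizer is a positive multiple of $|x|^{-k}$ near $0$.*

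*Given $\varepsilon>0$, if $n\ge n_0(k,\varepsilon)$, the norm can be chosen so that $|B|\le N(B)\le(1+\varepsilon)|B|$ for all $B$.*

*Proof.* **Step 1: a norm with an approximately prescribed gradient.** Suppose that $Z:S\to\mathrm{Sym}^k$ is $O(n)$-equivariant and satisfies

1. $|Z(\theta)\cdot A(e)|<Z(e)\cdot A(e)$ for $\theta\ne\pm e$,
2. $Z(e)\cdot\Gamma(e)<0$,
3. $Z(e)\cdot A(e)>|A(e)|$.

For $m\in\mathbb N$ define

$$N_m(B):=\Big(|B|^{2m}+\int_S(Z(\theta)\cdot B)^{2m}\,d\theta\Big)^{1/(2m)}.\tag{4.2}$$

This is an invariant norm, analytic away from $0$. Put $h(\theta)=Z(\theta)\cdot A(e)$ and $I_m=\int_S|h|^{2m-1}d\theta$. Then $\nabla N_m(A(e))$ is a positive multiple of

$$\frac{|A(e)|^{2m-2}}{I_m}A(e)+\int_S\operatorname{sgn}(h(\theta))\,Z(\theta)\,\frac{|h(\theta)|^{2m-1}}{I_m}\,d\theta.$$

Let $m\to\infty$. The first term tends to zero, because $I_m^{1/(2m-1)}\to h(e)>|A(e)|$. By property 1, the probability measures in the second term concentrate at $\pm e$. At both points $\operatorname{sgn}(h)Z=Z(e)$, since $Z(-e)=(-1)^kZ(e)$. So the sum converges to $Z(e)$.

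By property 2, $N_m$ satisfies (4.1) for large $m$. Lemma 4.2 then applies with $\Sigma=\{0\}$.

**Step 2: construction of $Z$.** We use the orthogonal components $E_j(e)$, the weights $w_j$ and the polynomials $P_l$ of Appendix A. With $\nu=n/2-1$, formula (A.2) gives $A=\sum a_jE_j$ and $\Gamma=\sum\gamma_jE_j$, where

$$a_j=(-2)^k\Big(\frac k2\Big)_{k-j}\Big(\frac k2-\nu\Big)_j,\qquad \gamma_j=(-2)^k\Big(\frac{n-k}2\Big)_{k-j}\Big(1-\frac k2\Big)_j.\tag{4.3}$$

All $a_j$ are nonzero, and $\gamma_0/a_0>0$. Let $\kappa=1/5$ if $k=3$ and $\kappa=3/8$ if $k\ge4$. Set

$$Z_*:=\frac{E_1}{a_1w_1}-\kappa\,\frac{E_0}{a_0w_0}.$$

Then

$$Z_*(e)\cdot\Gamma(e)=\frac{\gamma_1}{a_1}-\kappa\frac{\gamma_0}{a_0}=\frac{\gamma_0}{a_0}\left(\frac{(3k-2)(k-2)}{(n+k-2)(n-k-2)}-\kappa\right).$$

The fraction in parentheses decreases with $n$. At $n=3k$ it is less than $3/8$, and for $k=3$ it equals $7/40$. So $Z_*$ has property 2.

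By (A.1), $Z_*(\theta)\cdot A(e)=\zeta(\theta\cdot e)$, where $\zeta=P_{k-2}-\kappa P_k$. Property 1 therefore says that $|\zeta(t)|<1-\kappa$ for $|t|<1$.

For $k=3$ we have $P_3(t)=((n+2)t^3-3t)/(n-1)$. Hence $\zeta$ is odd and

$$\zeta'\ge1-\frac{3(n+1)}{5(n-1)}\ge\frac14\quad\text{on }[-1,1],$$

which suffices.

For $k\ge4$ write $\zeta=(1-\kappa)P_{k-2}+\kappa(P_{k-2}-P_k)$. By (A.3) and (A.4),

$$|\zeta(t)|\le\frac58-\frac{1-t^2}{8(n-1)}\big(5(n-2)-3(n+2k-4)\big)=\frac58-\frac{(1-t^2)(n-3k+1)}{4(n-1)}.$$

So property 1 holds here too. A large positive multiple of $Z_*$ also has property 3. This proves the first assertion.

**Step 3: almost Euclidean norms.** Fix $k$ and let $n\to\infty$. By Appendix A and (4.3),

$$|E_j|^2=w_j\asymp n^{-j},\qquad |a_j|\asymp n^j,\qquad |\gamma_0|\asymp n^k,\qquad |\gamma_j|\le Cn^{k-j}.$$

Thus the $E_0$-component is negligible in $A$, but dominates in both $\Gamma$ and $Z_*$, where it has opposite signs. Consequently

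$$\frac{A\cdot\Gamma}{|A||\Gamma|}\to0,\qquad \frac{Z_*\cdot\Gamma}{|Z_*||\Gamma|}\to-1.$$

Take

$$Z=\frac A{|A|}+\frac\varepsilon2\,\frac{Z_*}{|Z_*|}.$$

Properties 1 and 3 follow from Step 2 and the Cauchy–Schwarz inequality. Property 2 holds for large $n$. Finally, (4.2) gives

$$|B|\le N_m(B)\le2^{1/(2m)}(1+\varepsilon/2)|B|,$$

and the right side is at most $(1+\varepsilon)|B|$ for large $m$. □

**Remark 4.4.** For $n>2k$, formula (4.3) gives $a_j\gamma_j\ge0$ for all $j$. Hence $A\cdot\Gamma>0$, and the Euclidean norm does not satisfy (4.1). However, by Theorem 4.3, for $k\ge3$ no proof of its boundedness can tolerate a perturbation of the norm by a factor $1+\varepsilon$ independent of the dimension.

## 5. Analytical Examples

**Example 5.1** (Norms of the Hessian). Let $k=2$ and $1<p<\infty$. By Lemma 2.5, an $O(n)$-invariant norm is cone-linear exactly when $N(I)=nN(e\otimes e)$. Theorem 3.1 then gives the following.

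- The Schatten $s$-norm has a maximum principle if and only if $s=1$ or $n=1$. The case $s=2$ is the functional of [PoeSch06].
- The averaged norm $\int_S|A(\theta)|\,d\theta$ of [HuJac12] has a maximum principle in every dimension.
- So does $\max\{|A|,|\operatorname{tr}A|\}$.

For $n\ge2$, no entrywise $\ell^s$ norm has a maximum principle. Indeed, linearity on the nonnegative diagonal matrices forces $s=1$, and then $N(\theta\otimes\theta)=\|\theta\|_1^2$ is not a quadratic form.

**Example 5.2** (Overshoot for the Euclidean norm). Let $k=p=2$, $n\ge2$ and $\Omega=\mathbb T^n$. By Lemma 2.3 there is a smooth $u$ with nowhere vanishing Hessian that equals $1-\frac12|x|^2-|x|^4$ near $0$ and attains its maximum only at $0$. Near $0$,

$$z=\frac{\nabla^2u}{|\nabla^2u|}=-\frac1{\sqrt n}\Big(I+8\,x\otimes x-\frac8n|x|^2I\Big)+O(|x|^4).$$

Since $\nabla^2\!\cdot(x\otimes x)=n(n+1)$, the function $\xi=\nabla^2\!\cdot z$ satisfies $\xi(0)=-8(n-1)(n+2)/\sqrt n$. By Lemma 2.2, $u$ is the minimizer for the data $u^\delta=u+\alpha\xi$. As $\alpha\to0$,

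$$\max u_\alpha-\max u^\delta=\frac{8(n-1)(n+2)}{\sqrt n}\,\alpha+o(\alpha).$$

**Example 5.3** (Overshoot at a boundary). Let $\Omega=(-1,1)$, $k=p=2$, $N=|\cdot|$ and $u^\delta=\operatorname{sgn}x$. The function $\rho(x)=-\frac14x(1-|x|)^2$ satisfies

$$\rho''=u^\delta-\tfrac32x,\qquad \rho(\pm1)=\rho'(\pm1)=0,\qquad \|\rho\|_\infty=\tfrac1{27}.$$

Integration by parts verifies (2.1) for $u_\alpha=\frac32x$ whenever $\alpha\ge1/27$. So the boundary hypothesis in Corollary 3.3 cannot be dropped.

**Example 5.4** (The averaged norm of order four). Let $N(B)=\int_S|B(\theta)|\,d\theta$. For $k=2$ this norm has a maximum principle. In contrast:

*For $k=4$, $p=2$, $n\ge43$ and every $\alpha>0$, there are continuous data on $\mathbb T^n$ whose minimizer is unbounded.*

We check the hypotheses of Lemma 4.2.

*The exceptional set.* Let $\Sigma$ consist of the forms $B$ for which $B|_S$ has a zero where the gradient vanishes and the Hessian has rank at most $8$. This is a closed semialgebraic cone. The $2$-jet of $B|_S$ at a given point is arbitrary. Counting conditions, and subtracting $n-1$ for the choice of the point, we get

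$$\operatorname{codim}\Sigma\ge1+\tfrac12(n-8)(n-9)>n.$$

*Smoothness.* Fix $B_0\notin\Sigma$ and localize the integral by a fine partition of unity on $S$. The pieces where $B_0\ne0$ depend smoothly on $B$ near $B_0$. So do the pieces near a regular zero, since there $B(\theta)$ can be used as a coordinate.

Near any other zero, the Morse lemma with parameters gives coordinates $(y,y')$, with $y\in\mathbb R^9$, in which $B(\theta)=q(y)+b(y',B)$. Here $q$ is a nondegenerate quadratic form and $b$ is smooth. Consider the image under $q$ of a smooth compactly supported density in $y$. By stationary phase [Hor83, §7.7], its Fourier transform is $O(|\tau|^{-9/2})$, and so are all its derivatives in the parameters. Hence the image has a $C^3$ density, and its convolution with $|\cdot|$ is $C^5$. Thus $N$ is $C^5$ outside $\Sigma$.

*The sign.* Write $t=e\cdot\theta$. Differentiating $|e+s\theta|^{-4}$ and $|e+s\theta|^{4-n}$ four times at $s=0$ shows that $A(e)(\theta)$ and $\Gamma(e)(\theta)$ are positive multiples of

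$$80t^4-48t^2+3\qquad\text{and}\qquad n(n+2)t^4-6nt^2+3,$$

respectively. The first polynomial has the simple zeros $\pm t_1,\pm t_2$ in $(-1,1)$, where $t_{1,2}^2=(6\mp\sqrt{21})/20$. In particular $A(e)\notin\Sigma$.

The density of $t$ under $d\theta$ is proportional to $(1-t^2)^{(n-3)/2}$. The product of this weight with the second polynomial is $F'(t)$, where

$$F(t)=t(3-nt^2)(1-t^2)^{(n-1)/2}.$$

Since $\nabla N(B)=\int_S\operatorname{sgn}(B(\theta))\,\theta^{\otimes4}\,d\theta$, the number $\sigma$ is a positive multiple of $F(t_1)-F(t_2)$. For $n\ge43$ we have $nt_1^2>3.04$ and $t_1>0.26$. Therefore

$$F(t_1)<-10^{-2}\,(0.92)^{(n-1)/2},\qquad |F(t_2)|<n\,(0.48)^{(n-1)/2}.$$

Since $(0.92/0.48)^{(n-1)/2}>100n$ in this range, $\sigma<0$.

## Appendix A. Harmonic Decomposition of Symmetric Tensors

Let $n\ge3$ and $\nu=n/2-1$, and write $(a)_j=a(a+1)\cdots(a+j-1)$. Let $P_l=C_l^{(\nu)}/C_l^{(\nu)}(1)$ be the normalized Gegenbauer polynomials. The facts below are classical; see [AxlBouRam01, Ch. 5] and [DLMF, Ch. 18].

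The space $\mathrm{Sym}^k$ is the orthogonal sum of the spaces $V_j$, $0\le j\le k/2$, of forms $|x|^{2j}H(x)$ with $H$ harmonic and homogeneous of degree $k-2j$. Let $E_j(e)$ be the projection of $e^{\otimes k}$ onto $V_j$. Then

$$E_j(e)\cdot E_j(\theta)=w_jP_{k-2j}(e\cdot\theta),\qquad e,\theta\in S.\tag{A.1}$$

The weights are the coefficients in $t^k=\sum_jw_jP_{k-2j}(t)$, namely

$$w_j=\frac{k!}{2^k\,j!\,(k-2j)!}\cdot\frac{(\nu+k-2j)\,(2\nu)_{k-2j}}{(\nu)_{k-j+1}}.$$

For harmonic $H$ that is homogeneous of degree $l$, Hobson's formula reads

$$H(\partial)|x|^{-2\lambda}=(-2)^l(\lambda)_l\,H(x)\,|x|^{-2\lambda-2l}.$$

Combining it with $\Delta|x|^{-2\lambda}=4\lambda(\lambda-\nu)|x|^{-2\lambda-2}$ and testing with elements of $V_j$ gives

$$\big(\nabla^k|x|^{-2\lambda}\big)(e)=(-2)^k\sum_j(\lambda)_{k-j}\,(\lambda-\nu)_j\,E_j(e).\tag{A.2}$$

By Laplace's formula, $P_l(t)$ is the mean of $(t+i\sqrt{1-t^2}\,\omega_1)^l$ over the unit sphere of $\mathbb R^{n-1}$. The base has modulus at most one, and $\omega_1^2$ has mean $1/(n-1)$. Hence

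$$|P_l(t)|\le1-\frac{n-2}{n-1}(1-t^2),\qquad l\ge2,\ |t|\le1.\tag{A.3}$$

Finally, let $\tilde P_l$ be the normalized polynomial with parameter $\nu+1$, so that $|\tilde P_l|\le1$ on $[-1,1]$. Then

$$P_l(t)-P_{l+2}(t)=\frac{n+2l}{n-1}(1-t^2)\,\tilde P_l(t).\tag{A.4}$$
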